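# Efficient Stable Recovery at the Fundamental Limit for Every Union of Rational Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal near a finite union of $d$-dimensional subspaces can be recovered stably from $m>d$ random measurements by searching all the subspaces. This paper shows that the search is unnecessary. One polynomial-time decoder achieves stable recovery from $d+1$ measurements for every union of rational affine subspaces, given only $d$ and a bound $H$ on their heights. We also determine the cost in noise amplification. For signals of length $n$, the best stability constant grows like $H^{\alpha}$ with $\alpha\sim n/(m-d)$, provided that $m-d\to\infty$ and $m\log^2m=o(n)$. This exponent is attained in polynomial time to within any factor $1+\varepsilon$. If one-way functions exist, no efficient scheme improves on it in general, even when the model is known and has few subspaces.**

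## I. Introduction

A signal $\mathbf x^\star\in\mathbb R^n$ is observed through

$$\mathbf y=A\mathbf x^\star+\mathbf w,\tag{1}$$

where $A$ is a random $m\times n$ matrix with $m<n$ and $\mathbf w$ is arbitrary noise. The signal is modeled by a union $\mathcal M$ of $N$ affine subspaces of dimension at most $d$. Its distance to the model is denoted by $\rho_{\mathcal M}(\mathbf x^\star)$.

Reeves [1] proved that, for Gaussian $A$ and any $m>d$, least squares over $\mathcal M$ has error at most $C\cdot(\rho_{\mathcal M}(\mathbf x^\star)+\|\mathbf w\|)$ with high probability, where

$$C=O\big(\sqrt{m/(m-d)}\;N^{1/(m-d)}\big).\tag{2}$$

This estimator examines all $N$ subspaces. His paper ends by asking how closely efficient methods can approach these limits.

One line of earlier work uses convex relaxation [2] or, for general unions, repeated projection onto the model [3], [4]. The guarantees typically need on the order of $d+\log N$ measurements, and the projection may itself be intractable. A second line reaches the phase transition of Wu and Verdú [5] through spatial coupling [6], [7]. It is asymptotic and assumes a known i.i.d. prior. The general recovery theorems of [8], [9] do not give efficient decoders.

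The closest work applies lattice basis reduction [10], following the subset-sum algorithms of [11], [12]. A single measurement suffices when the signal entries are rational, or come from a *known* finite set of reals [13], [14]. One sample beyond the dimension suffices for certain problems in which the continuous unknowns can be eliminated, leaving a linear equation in the discrete ones [15], [16]. We use the same combination of basis reduction and a union bound. For a union of subspaces, however, eliminating the continuous unknowns leaves a determinant in the discrete ones.

This paper answers the question of [1] for all models specified by rational numbers. For an affine subspace $V\subset\mathbb R^n$, let $\tilde V=\operatorname{span}\{(\mathbf x,1):\mathbf x\in V\}$. We call $V$ rational if $\tilde V$ is spanned by integer vectors. Its *height* $H(V)$ is the covolume of the lattice $\tilde V\cap\mathbb Z^{n+1}$. By Hadamard's inequality, $\log H(V)$ is polynomial in the bit length of any rational description of $V$. Define

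$$\mathcal U_{d,H}=\bigcup\{V:\ V\text{ rational},\ \dim V\le d,\ H(V)\le H\}.$$

A guarantee for $\mathcal U_{d,H}$ applies to every model contained in it. For fixed $n$, the number of these subspaces is of order $H^{n+1}$ [17], so (2) is of order $H^{(n+1)/(m-d)}$. Table I compares this with our results.

TABLE I. Exponent of $H$ in the stability constant for $\mathcal U_{d,H}$.

| result | range | exponent | decoding |
|---|---|---|---|
| Reeves [1] | $m>d$ | $\frac{n+1}{m-d}$ | exhaustive search |
| Theorem 1 | $m>d$ | $\frac{9nm}{(m-d)^2}$ | polynomial time |
| Theorem 2 | $m>d+1$ | $\frac{(1+\varepsilon)n+O_\varepsilon(m\log^2m)}{m-d-1}$ | polynomial time |
| Theorem 3 | $m>d$ | at least $\frac{n-m}{m-d}$ | any |

## II. Main Results

Fix a failure probability $\eta\in(0,1/2]$. A *scheme* consists of a random matrix $A$ with $\mathbf E A_{ij}^2\le2$ and a decoder. The decoder knows the random choices that define $A$, and receives $\mathbf y$ rounded to $k$ binary places. For $C\ge1$, the scheme is *$C$-stable on $\mathcal M$* if, for each $\mathbf x^\star\in\mathbb R^n$, with probability at least $1-\eta$,

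$$\|\hat{\mathbf x}-\mathbf x^\star\|\le C\cdot\big(\rho_{\mathcal M}(\mathbf x^\star)+\|\mathbf w\|+2^{-k}\big)\quad\text{for all }\mathbf w\text{ and }k.\tag{3}$$

It is *efficient* if sampling and decoding take a number of bit operations polynomial in $n$, $\log H$, $1/\eta$ and the length of the input.

Throughout, $H$ is a positive integer and $K$ denotes a factor, computable from the parameters, such that

$$1\le K\le(\log_2 4H)^{(n/\eta)^{c}}\tag{4}$$

for a constant $c$. Its value may change between occurrences. Constants depend at most on the parameter $\varepsilon$ of Theorem 2. Note that $K=H^{o(1)}$ once $\log H$ exceeds a fixed polynomial in $n/\eta$.

**Theorem 1.** *For all $0\le d<m<n$ and all $H$, there is an efficient scheme that is $C$-stable on $\mathcal U_{d,H}$ with*

$$C=K\cdot H^{9nm/(m-d)^2}.$$

*Its matrix is an i.i.d. standard Gaussian matrix whose rows are rounded to two different precisions.*

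**Theorem 2.** *Fix $\varepsilon\in(0,1]$. For all $d+2\le m<n$ and all $H$, there is an efficient scheme that is $C$-stable on $\mathcal U_{d,H}$ with*

$$C=K\cdot H^{\alpha},\qquad\alpha=\frac{(1+\varepsilon)n+O_\varepsilon(m\log^2m)}{m-d-1}.$$

**Theorem 3.** *Let $d<m<n$ and $H\ge2\sqrt n$. Let $h$ be the largest power of two not exceeding $H/\sqrt n$, and put*

$$C_0=\frac{h^{(n-m)/(m-d)}}{2000\,n^2}.$$

*(a) No scheme is $C$-stable on $\mathcal U_{d,H}$ with $C\le C_0$.*

*(b) Assume that there are one-way functions secure against polynomial-size circuits. Fix $\zeta>0$ and $\eta$, and let $d,m,H$ depend on $n$ with $\log H\le n^{O(1)}$. There are models $\mathcal M_n\subset\mathcal U_{d,H}$ with at most $2^{\lceil n^\zeta\rceil}$ subspaces, each computable from its index in polynomial time, on which every efficient scheme has $C>C_0$ for all large $n$. The scheme may depend on the models.*

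Some comments are in order.

- Recovery is impossible for $m\le d$. Theorem 1 therefore shows that efficient and unrestricted stable recovery have the same threshold. To our knowledge, no earlier polynomial-time method reached it for general unions of subspaces.
- Suppose that $m\log^2m=o(n)$. The exponents in Theorems 2 and 3 then agree within a factor $1+\varepsilon+o(1)$ as $m-d\to\infty$, and within $2+2\varepsilon+o(1)$ for every $m\ge d+2$. Theorem 1 is within a constant factor whenever $d/m$ and $m/n$ stay bounded below one.
- The decoders know neither the model nor the noise level, and the noise may depend on $A$. Theorem 3 holds even if (3) is required only for noise chosen independently of $A$, as in [1].
- For the models in Theorem 3(b), the constant (2) is $O(1)$ when $m\ge\max\{2d,n^\zeta\}$. So the threshold of [1] is always efficiently attainable, but its dependence on $N$ is not.

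### A. Scalar quantization

Signals with at most $d$ distinct real values form a union of subspaces spanned by indicators of disjoint sets. These have height at most $n^{d/2}$. Let $D_d(\mathbf x^\star)$ be the squared distortion of the best $d$-level quantizer. For fixed $\eta$, Theorem 1 gives error

$$2^{n^{O(1)}}\big(D_d(\mathbf x^\star)^{1/2}+\|\mathbf w\|+2^{-k}\big)$$

from $d+1$ measurements. This is a polynomial-time form, with a larger constant, of the quantization bound in [1].

### B. Unknown dictionaries

A real combination of $d$ vectors with $B$-bit integer entries lies in a subspace of height at most $(2^B\sqrt n)^d$. Hence $d+1$ measurements suffice for any signal that is $d$-sparse in such a dictionary. The dictionary may be coherent, exponentially large and unknown.

### C. Generative networks

Consider the range of a ReLU network $\mathbb R^d\to\mathbb R^n$ [18] with arbitrary rational weights and biases. On each activation pattern the network is an affine map with coefficients of polynomial bit length. The range thus lies in $\mathcal U_{d,H}$ with $\log H$ polynomial in the description length of the network. Again $d+1$ measurements suffice, at any depth. The decoder recovers the signal without finding a latent vector.

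## III. Arithmetic of a Single Subspace

This section shows that the entries of a signal in a rational subspace are determined by a few integer measurements through relations with bounded integer coefficients.

Call an event *likely* if it fails with probability at most $\eta'=(\eta/n)^{c_1}$. The constant $c_1$ is large enough that the $O(\log n)$ likely events used in each proof hold together with probability at least $1-\eta/2$. The remaining $\eta/2$ covers the error of sampling rounded Gaussians in polynomial time.

Let $M$ be a power of two within a factor two of $(\log_2(4H)/\eta')^{c_2}$, for a large constant $c_2$. A *coarse matrix* $G$ has $n$ columns and $p=O(n)$ rows. Its entries are independent $N(0,M^2)$ variables rounded to integers. It is likely that all entries have magnitude at most $M^2$. For all integers $g$ and $s\ge1$,

$$\mathbf P[G_{ji}=g]\le\frac1{2M},\qquad\mathbf P[G_{ji}\equiv g\bmod s]\le\frac1s+\frac1M.\tag{5}$$

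For the second bound, the mass function is unimodal, so the absolute differences of its consecutive values sum to at most $1/M$. The probabilities of two residue classes differ by no more than this sum.

Fix a rational $V$ with $\dim V\le d$ and $H(V)\le H$. Adjoining a coordinate direction does not increase the height, so we may assume $\dim V=d$.

Let $\pi_1,\dots,\pi_n,\pi_0$ be the orthogonal projections onto $\tilde V$ of the standard basis of $\mathbb R^{n+1}$. They generate a lattice $\Gamma$ of rank $d+1$. It is the dual of $\tilde V\cap\mathbb Z^{n+1}$, so its covolume is $1/H(V)$. For $\mathbf x\in V$,

$$\langle\pi_i,(\mathbf x,1)\rangle=x_i\quad(1\le i\le n),\qquad\langle\pi_0,(\mathbf x,1)\rangle=1.\tag{6}$$

**Lemma 1.** *For $\mathbf x\in V$, the set*

$$\mathcal P(R)=\{\langle\mathbf u,(\mathbf x,1)\rangle:\ \mathbf u\in\mathbb Z^{n+1},\ \|\mathbf u\|\le R\}$$

*has at most $H\cdot(2R+d+1)^{d+1}$ elements.*

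*Proof.* Each value is determined by the projection of $\mathbf u$, a point of $\Gamma$ of norm at most $R$. Since $\Gamma$ contains $d+1$ independent vectors of norm at most one, its covering radius is at most $(d+1)/2$. The Voronoi cells of the points in question have volume $1/H(V)$ and lie in a cube of side $2R+d+1$. □

**Lemma 2.** *Let $G$ be a coarse matrix with $p\ge d$ rows, and let $\beta=\min\{1,2/(p-d+1)\}$. It is likely that there exist an integer $1\le q\le KH^\beta$ and an integer matrix $Q$, with entries at most $KH^\beta$ in magnitude, such that*

$$q\,\mathbf x=Q\,(G\mathbf x,1)\quad\text{for all }\mathbf x\in V.\tag{7}$$

*If $p>d$, one can also require $q\le K$.*

*Proof.* Put $v_j=\sum_{i=1}^nG_{ji}\pi_i$. By (6), it suffices to write each $q\pi_i$ as a suitable integer combination of $v_1,\dots,v_p,\pi_0$.

A proper subspace of $\tilde V$ containing $\pi_0$ omits some $\pi_i$. By (5), it contains $v_j$ with probability at most $1/M$. Thus, except with probability $O(np/M)$, the vectors $\pi_0,v_1,\dots,v_d$ span $\tilde V$ and all entries of $G$ are at most $M^2$ in magnitude.

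If $p=d$, take $q=H(V)\,|\det(\pi_0,v_1,\dots,v_d)|$, the index in $\Gamma$ of the lattice these vectors generate. Cramer's rule bounds $q$ and the coefficients by $KH$.

Now let $a=p-d+1\ge2$, and fix a coordinate $i$.

*Step 1: two short relations.* Let $\mathbf b$ be the $i$th column of $G$, and put $v_j'=v_j-b_j\pi_i$. Condition on the other columns, which determine the $v_j'$. We may assume that these columns have entries at most $M^2$ and that $v_1',\dots,v_p',\pi_0,\pi_i$ span $\tilde V$, since otherwise the exceptional event above occurs. The lattice

$$\mathcal L=\Big\{(\mathbf u,u_0,f)\in\mathbb Z^{p+2}:\ \sum_ju_jv_j'+u_0\pi_0=f\pi_i\Big\}$$

then has rank $a$.

Let $Y$ be the integer matrix expressing these $p+2$ vectors in a basis of $\Gamma$. The integer kernel of $Y$ has covolume at most $\det(YY^T)^{1/2}$. Passing to an orthonormal basis of $\tilde V$ bounds this by $HM^{3(d+1)}$.

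Let $\omega=(\mathbf u,u_0,f)$ and $\omega'=(\mathbf u',u_0',f')$ attain the first two successive minima of $\mathcal L$. By Minkowski's second theorem,

$$\|\omega\|\,\|\omega'\|\le a\,(HM^{3(d+1)})^{2/a}\le M^{3d+4}H^\beta.\tag{8}$$

These vectors are a basis of the integer points in their plane. In particular, they are linearly independent modulo every prime.

Define $\varphi=f+\langle\mathbf u,\mathbf b\rangle$ and $\varphi'=f'+\langle\mathbf u',\mathbf b\rangle$. Then

$$\sum_ju_jv_j+u_0\pi_0=\varphi\,\pi_i,$$

and likewise for $\varphi'$. When the entries of $\mathbf b$ are at most $M^2$, we have $|\varphi|\le M^3\|\omega\|$ and $|\varphi'|\le M^3\|\omega'\|$. Let $g_i=\gcd(\varphi,\varphi')$. Bézout's identity and (8) express $g_i\pi_i$ as an integer combination of $v_1,\dots,v_p,\pi_0$ with coefficients at most $KH^\beta$.

*Step 2: the gcd is small.* For each $1\le j\le p$ with $(u_j,u_j')\ne(0,0)$, put

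$$\Delta_j=u_j\varphi'-u_j'\varphi.$$

This affine function of $\mathbf b$ does not involve $b_j$. It is not identically zero, for otherwise the nonzero relation $u_j\omega'-u_j'\omega$ would involve only $\pi_0\ne0$. By (5), it vanishes with probability at most $1/M$.

Let $\mathcal E_i$ be the event that the entries of $\mathbf b$ are at most $M^2$ and no such $\Delta_j$ vanishes. On $\mathcal E_i$, (8) gives $0<|\Delta_j|\le2M^{3d+7}H\le e^M$.

Suppose that a prime $\ell$ divides all entries of $\mathbf u$ and $\mathbf u'$. Then it does not divide $g_i$. If it did, it would divide $f$ and $f'$, making $\omega$ and $\omega'$ dependent modulo $\ell$.

For every other prime $\ell$, fix an index $j$ for which $u_j$ or $u_j'$ is a unit modulo $\ell$. If $\ell^s$ divides $g_i$, then $\ell^s$ divides $\Delta_j$. Moreover, $b_j$ then lies in one residue class modulo $\ell^s$, determined by the other entries of $\mathbf b$.

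It follows that $g_i\ne0$ on $\mathcal E_i$. Write $\log g_i=\sum_{\ell^s\mid g_i}\log\ell$, and average each term over the corresponding $b_j$ using (5):

$$\mathbf E[\mathbf 1_{\mathcal E_i}\log g_i]\le p\max_{0<|\Delta|\le e^M}\sum_{\ell^s\mid\Delta}\Big(\frac1{\ell^s}+\frac1M\Big)\log\ell\le p\Big(\sum_{\ell^s\le M}\frac{\log\ell}{\ell^s}+2\Big).$$

By Mertens' estimate, this is $O(p\log M)$.

The excluded events, over all $i$, have total probability $O(np/M)\le\eta'/2$. By Markov's inequality, it is therefore likely that none occurs and that

$$q:=\prod_ig_i\le M^{O(np/\eta')}\le K.$$

Multiplying the $i$th relation by $q/g_i$ proves (7). □

## IV. Recovery in a Union of Rational Subspaces

Fix $\mathbf x^\star$. Let $\mathbf x$ be a nearest point of $\mathcal U_{d,H}$, lying in a subspace $V$ of the union, and put

$$\nu=\|\mathbf x^\star-\mathbf x\|+\|\mathbf w\|+2^{-k}.$$

It suffices to bound $\|\hat{\mathbf x}-\mathbf x\|$ in terms of $\nu$. The sets $\mathcal P(R)$ refer to this $\mathbf x$ and are not random.

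### A. Two tools

**Lemma 3.** *Let $\mathbf z\in\mathbb Q^r$ and $\Psi\in\mathbb Q^{r\times D}$, and let $B_0,\dots,B_D$ be positive integers. Let $\mu$ be the minimum of $\|q\mathbf z-\Psi\mathbf u\|$ over integer points with $1\le|q|\le B_0$ and $|u_i|\le B_i$. In polynomial time one can find an integer point $(\hat q,\hat{\mathbf u})$ with*

$$1\le|\hat q|\le2^{D+1}B_0,\qquad|\hat u_i|\le2^{D+1}B_i,\qquad\|\hat q\mathbf z-\Psi\hat{\mathbf u}\|\le2^{D+2}\mu.$$

*Proof.* Clear denominators, so that every residual has norm zero or at least one. For each power of two $\tau\in[2^{-D-2},2\|\mathbf z\|+1]$, compute an LLL-reduced basis of the lattice of vectors

$$\big(q/B_0,\ u_1/B_1,\dots,u_D/B_D,\ (q\mathbf z-\Psi\mathbf u)/\tau\big).$$

Take as a candidate the first basis vector $\mathbf b_i$ with $q\ne0$.

A reduced basis satisfies $\|\mathbf b_i\|\le2^{D/2}\|\mathbf b_j^*\|$ for $i\le j$, where $\mathbf b_j^*$ are the Gram–Schmidt vectors [10]. Any lattice vector with $q\ne0$ has its last nonzero basis coefficient at some $j\ge i$, so its norm is at least $\|\mathbf b_j^*\|$. For $\tau\ge\mu$, the candidate therefore has norm at most $2^{D/2}\sqrt{D+2}\le2^{D+1}$.

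Among the candidates that obey the stated size bounds, return one with the least residual. If $\mu\ge1$, some $\tau\in[\mu,2\mu)$ gives the claim. If $\mu=0$, the smallest $\tau$ gives a residual of norm at most $1/2$, which must be zero. □

The second tool is a small-ball bound. Given $N$, put $\gamma_N=\frac12(\eta'/N)^{1/r}$. A *fine matrix* $F$ is a standard Gaussian matrix with $r$ rows, rounded with error at most $\gamma_N$ in operator norm. For any fixed set of at most $N$ vectors, it is likely that

$$\|F\mathbf v\|\ge\gamma_N\|\mathbf v\|\quad\text{for all }\mathbf v\text{ in the set}.\tag{9}$$

Indeed, before rounding, the image of a unit vector has norm below $2\gamma_N$ with probability at most $(2\gamma_N)^r=\eta'/N$. It is also likely that $\|F\|\le K$. Below, $\log N$ is polynomial in the parameters, and hence so is the bit length of $F$.

### B. Proof of Theorem 1

Once $G\mathbf x$ has been measured, (7) makes every further measurement a *linear* equation in the unknown integers $(q,Q)$. We solve these equations approximately.

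Let $p=d+\lfloor(m-d)/2\rfloor$ and $r=m-p$, and let $\beta$ be as in Lemma 2. The matrix $A$ stacks $G/M$ and $F$, where $G$ is coarse with $p$ rows and $F$ is fine with $r$ rows. We work on the likely events above. The decoder obtains $\mathbf t$ and $\mathbf z$ with

$$\|\mathbf t-G\mathbf x\|+\|\mathbf z-F\mathbf x\|\le K\nu.$$

It applies Lemma 3 to $\mathbf z$ and the linear map $Q\mapsto FQ(\mathbf t,1)$, with the size bounds of Lemma 2. It outputs

$$\hat{\mathbf x}=\hat Q(\mathbf t,1)/\hat q.$$

The pair in (7) has residual at most $KH^\beta\nu$. So $(\hat q,\hat Q)$ has entries at most $KH^\beta$ and residual at most $KH^\beta\nu$. Consequently, the vector

$$\mathbf v=\hat q\,\mathbf x-\hat Q(G\mathbf x,1)$$

satisfies $\|F\mathbf v\|\le KH^\beta\nu$.

This vector lies in the fixed set $\mathcal P(KH^\beta)^n$. By Lemma 1, that set has at most $N=KH^{n(1+(d+1)\beta)}$ elements. Use this $N$ to define $F$. By (9) and $|\hat q|\ge1$,

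$$\|\hat{\mathbf x}-\mathbf x\|\le\|\mathbf v\|+KH^\beta\nu\le KH^{\beta+n(1+(d+1)\beta)/r}\,\nu.$$

Finally, $r\ge(m-d)/2$ and $\beta\le4/(m-d+1)$. The latter gives $1+(d+1)\beta\le4m/(m-d)$. The exponent is therefore at most $1+8nm/(m-d)^2\le9nm/(m-d)^2$. □

### C. Proof of Theorem 2

In the preceding proof, adding coarse rows shrinks the coefficients but leaves fewer fine rows. We now measure only $d+1$ coarse rows directly. Many more are superimposed on the fine measurements at decreasing amplitudes, and each layer supplies the reference values for the next. This resembles the use of a seed in spatial coupling [6], [7].

The signal may have components at many scales, so the layers can interfere. We therefore decode them jointly by a contracting iteration.

*Step 1: the matrix.* Put $r=m-d-1$ and

$$J=\Big\lceil\log_2\frac{4(d+1)}\varepsilon\Big\rceil,\qquad\kappa=2^{J+1}+2(d+1)J,\qquad T=\Big\lceil\frac{4\kappa}\varepsilon\Big\rceil.$$

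Split a coarse matrix into blocks $G_0,\dots,G_J$, where $G_0$ has $d+1$ rows and $G_j$ has $2^j$ rows for $j\ge1$. Set $G_{J+1}=I_n$. Write $\mathbf s_j=G_j\mathbf x$ and $\mathbf s=(\mathbf s_1,\dots,\mathbf s_{J+1})\in\mathbb R^{n'}$, where $n'=O(n)$.

For powers of two $\delta,\theta\le1/4$ chosen below, let $W$ be block diagonal with

$$W_j=\delta^jI\quad(1\le j\le J),\qquad W_{J+1}=\delta^{J+1}\operatorname{diag}(\theta,\theta^2,\dots,\theta^n).$$

Let $F$ be a fine $r\times n'$ matrix. The sensing matrix is the map

$$\mathbf x\mapsto(G_0\mathbf x,\ FW\mathbf s),$$

divided by a factor $K$ so that $\mathbf EA_{ij}^2\le2$. On the likely events, the decoder obtains $\mathbf t$ and $\mathbf z$ with

$$\|\mathbf t-\mathbf s_0\|+\|\mathbf z-FW\mathbf s\|\le K\nu.\tag{10}$$

The blocks $G_0,\dots,G_{j-1}$ have $d+2^j-1$ rows in total. Apply Lemma 2 to them for each $1\le j\le J+1$, and multiply the resulting identity (7) by $G_j$. Taking the product of the denominators gives an integer $1\le q\le K$ and integer matrices $U_j$ such that

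$$q\,\mathbf s_j=U_j(\mathbf s_0,\dots,\mathbf s_{j-1},1).\tag{11}$$

The entries of $U_j$ are at most $KR_j$ in magnitude, where $R_j=H^{2^{1-j}}\le H$.

We will apply Lemma 3 with these size bounds. Call an integer pair $(q',U')$ *admissible* if it obeys the enlarged size bounds in the conclusion of that lemma. Let $\Phi(U')$ be the vector whose $j$th block is $U_j'(\mathbf s_0,\dots,\mathbf s_{j-1},1)$. There is a factor $K_0$, of the form (4), such that every admissible pair satisfies

$$W\big(q'\mathbf s-\Phi(U')\big)\in\mathcal D:=W\Big(\prod_{j=1}^J\mathcal P(K_0R_j)^{2^j}\times\mathcal P(K_0R_{J+1})^n\Big).\tag{12}$$

By Lemma 1,

$$\prod_{j=1}^J|\mathcal P(K_0R_j)|^{2^j}\le N_0:=KH^\kappa,\qquad|\mathcal P(nK_0R_{J+1})|\le N_1:=KH^{1+\varepsilon/4}.$$

None of $K_0,N_0,N_1$ depends on $\delta$ or $\theta$.

*Step 2: a lower bound for $F$ on $\mathcal D$.* A direct union bound would pay for $N_1^n$ vectors. We show that about $N_1^T$ representatives suffice.

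Let $\sigma>0$ be a value of $\|\mathbf v\|_\infty$ on $\mathcal D$. There are at most $n'N_0N_1$ such values. For $1\le i\le n$, put $\sigma_i=\sigma\delta^{-J-1}\theta^{-i}$. Let $X_i$ be a maximal $\theta^T\sigma_i$-separated subset of $\mathcal P(K_0R_{J+1})\cap[-\sigma_i,\sigma_i]$.

Let $I$ consist of the indices in one residue class modulo $T+1$. The sums $\sum_{i\in I}\xi_i$ with $\xi_i\in X_i$ are all distinct. To see this, take the largest index $i$ at which two choices differ. That term changes the sum by at least $\theta^T\sigma_i$, while all lower terms together change it by at most

$$2\sigma_i\sum_{l\ge1}\theta^{(T+1)l}\le\tfrac23\theta^T\sigma_i.$$

These sums lie in $\mathcal P(nK_0R_{J+1})$. Hence $\prod_{i\in I}|X_i|\le N_1$, and multiplying over the residue classes gives

$$\prod_{i=1}^n|X_i|\le N_1^{T+1}.$$

Classify the vectors of $\mathcal D$ with $\|\mathbf v\|_\infty=\sigma$ by their first $J$ blocks, and by a nearest point of $X_i$ to each unweighted coordinate of the last block. Each class has diameter at most $2\sqrt n\,\theta^T\sigma$. Choose a representative of every nonempty class, for every $\sigma$. By the choice of $T$, their number is at most

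$$N:=n'N_0^2N_1^{T+2}\le KH^{2\kappa+(T+2)(1+\varepsilon/4)}\le KH^{(1+\varepsilon)T}.$$

Use this $N$ to define $F$, and let $K_F$ be the likely bound on $\|F\|$. Choose $\theta\le1/4$ as the largest power of two with

$$(2\sqrt n\,K_F+\sqrt{n'})\,\theta^T\le\gamma_N.$$

Then

$$\theta^{-1}\le KH^{(1+\varepsilon)/r}.\tag{13}$$

For any fixed $\delta$, it is likely that (9) holds for all representatives. Comparing a nonzero $\mathbf v\in\mathcal D$ with its representative gives

$$\|F\mathbf v\|\ge\big(\gamma_N-2\sqrt n\,K_F\theta^T\big)\|\mathbf v\|_\infty\ge\theta^T\|\mathbf v\|.\tag{14}$$

*Step 3: the iteration.* The decoder maintains an estimate $\hat{\mathbf s}$, initially zero. Let $\hat\Phi(U')$ be the vector whose $j$th block is $U_j'(\mathbf t,\hat{\mathbf s}_1,\dots,\hat{\mathbf s}_{j-1},1)$. One iteration applies Lemma 3 to $\mathbf z$ and the linear map $U'\mapsto FW\hat\Phi(U')$. It then replaces $\hat{\mathbf s}$ by $\hat\Phi(\hat U)/\hat q$.

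Let $E=\|W(\hat{\mathbf s}-\mathbf s)\|$ be the weighted error before the iteration, and let $E^+$ be the error after it. Block $j$ has weight at most $\delta^j$. It uses only $\mathbf t$ and the blocks $i<j$, whose errors are at most $\delta^{-i}E$. Thus every admissible pair satisfies

$$\big\|W\big(\hat\Phi(U')-\Phi(U')\big)\big\|\le KH(\delta E+\nu).\tag{15}$$

By (10), (11) and (15), the true pair $(q,U)$ has residual at most $KH(\delta E+\nu)$. By Lemma 3, so does $(\hat q,\hat U)$. Using (10) and (15) again, the vector

$$\mathbf v=W\big(\hat q\,\mathbf s-\Phi(\hat U)\big)$$

satisfies $\|F\mathbf v\|\le KH(\delta E+\nu)$. It lies in $\mathcal D$ by (12). Since $|\hat q|\ge1$, inequalities (14) and (15) give

$$E^+\le K_1H\theta^{-T}(\delta E+\nu),$$

where $K_1$ is of the form (4) and does not depend on $\delta$.

Choose $\delta$ as the largest power of two not exceeding $\theta^T/(4K_1H)$. Then

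$$E^+\le E/4+K_1H\theta^{-T}\nu.\tag{16}$$

*Step 4: conclusion.* The pair $(1,0)$ is admissible, so $W\mathbf s\in\mathcal D$. By (10) and (14), the initial error is at most $\theta^{-T}(\|\mathbf z\|+K\nu)$. After $k+\lceil\log_2(2+\|\mathbf z\|)\rceil$ iterations, (16) yields $E\le KH\theta^{-T}\nu$.

Each iteration adds only $O(\log(KH))$ bits to the numerators and common denominator of $\hat{\mathbf s}$. The decoder therefore runs in polynomial time. Its output $\hat{\mathbf x}=\hat{\mathbf s}_{J+1}$ satisfies

$$\|\hat{\mathbf x}-\mathbf x\|\le\delta^{-J-1}\theta^{-n}E\le KH^{J+2}\theta^{-n-(J+2)T}\nu.$$

By (13), the exponent of $H$ is at most

$$J+2+\frac{(1+\varepsilon)\big(n+(J+2)T\big)}{m-d-1}.$$

Since $J=O_\varepsilon(\log m)$ and $T=O_\varepsilon(m\log m)$, Theorem 2 follows. □

## V. Proof of the Converse

We view the measurements as a Gaussian channel, as Price and Woodruff [19] did for sparse recovery. The additional point is that $d$ continuous coordinates of large amplitude use up $d$ of the measurements.

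For $\mathbf c\in\{0,\dots,h-1\}^{n-d}$, the subspace $V_{\mathbf c}=\mathbb R^d\times\{\mathbf c\}$ has height $(1+\|\mathbf c\|^2)^{1/2}\le H$. Suppose that a scheme is $C$-stable with $1\le C\le C_0$. Put

$$\sigma=\frac1{12C_0\sqrt m},\qquad B=6n^{3/2}h,\qquad\Lambda=4\Big(1+\frac{nB}\sigma\Big),\qquad k=\Big\lceil\log_2\frac1\sigma\Big\rceil.$$

Given $\mathbf c$, draw $\xi\sim N(0,\Lambda^2I_d)$ and $\mathbf w\sim N(0,\sigma^2I_m)$, independently of each other and of $A$. Run the scheme on $\mathbf x^\star=(\xi,\mathbf c)$.

With probability at least $15/16$, we have $\|\mathbf w\|\le4\sigma\sqrt m$. Whenever $V_{\mathbf c}$ belongs to the model, (3) therefore gives

$$\mathbf P\big[\|\hat{\mathbf x}-\mathbf x^\star\|\le5/12\big]\ge7/16.\tag{17}$$

We claim that, for uniformly random $\mathbf c$ and any scheme,

$$\mathbf P\big[\|\hat{\mathbf x}-\mathbf x^\star\|<1/2\big]<1/4.\tag{18}$$

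By Markov's inequality, $\|A\|\le6n$ except with probability $1/18$. Fix such a matrix, along with all other randomness of the scheme. Write $A=[A_1\ A_2]$, where $A_1$ has $d$ columns. Then $\|A_2\mathbf c\|\le B$ for every $\mathbf c$.

*Case 1: some unit vector $\mathbf u$ has $\|A_1\mathbf u\|<nB/\Lambda$.* Reveal $\mathbf c$ and the component of $\xi$ orthogonal to $\mathbf u$. Given these and $\mathbf y$, the variable $\langle\mathbf u,\xi\rangle$ is Gaussian with variance

$$\big(\Lambda^{-2}+\|A_1\mathbf u\|^2/\sigma^2\big)^{-1}\ge16.$$

It can be estimated to within $1/2$ with probability at most $1/8$.

*Case 2: all $d$ singular values of $\Lambda A_1$ are at least $nB$.* Given $\mathbf c$, the vector $\mathbf y$ has a Gaussian density $f_{\mathbf c}$ with covariance $\Lambda^2A_1A_1^T+\sigma^2I$. In an eigenbasis, $d$ standard deviations are at least $nB$, the others equal $\sigma$, and all means lie in $[-B,B]$.

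The upper envelope of the $N(\mu,s^2)$ densities over $|\mu|\le B$ has integral at most $1+B/s$. So the probability of identifying $\mathbf c$ is at most

$$h^{-(n-d)}\int\max_{\mathbf c}f_{\mathbf c}\le h^{-(n-d)}\Big(1+\frac1n\Big)^d\Big(1+\frac B\sigma\Big)^{m-d}.$$

Since $1+B/\sigma\le73n^2hC_0\le h^{(n-d)/(m-d)}/27$, this is at most $e/27<1/8$. An estimate with error below $1/2$ identifies $\mathbf c$ by rounding.

As $1/8+1/18<1/4$, the two cases prove (18). For the model $\mathcal U_{d,H}$ this contradicts (17), which proves part (a).

For part (b), one-way functions yield a polynomial-time generator that maps $\lceil n^\zeta\rceil$ bits to $(n-d)\log_2h$ bits, with output indistinguishable from uniform by polynomial-size circuits [20]. Let $\mathcal M_n$ be the union of the $V_{\mathbf c}$ over its outputs $\mathbf c$.

Given an efficient scheme and a string $\mathbf c$, a polynomial-size circuit can simulate the experiment above. All parameters have polynomial bit length. Because $\sigma\ge2^{-k}$, sampling the Gaussians to polynomially many bits reproduces the rounded $\mathbf y$ with probability $1-o(1)$. The gap between $5/12$ and $1/2$ allows the error to be tested at finite precision.

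By (17) and (18), this circuit distinguishes generator outputs from uniform strings with advantage at least $3/16-o(1)$. That can happen for only finitely many $n$. □

## VI. Discussion

For unions of rational subspaces, the condition $m>d$ characterizes stable recovery in polynomial time, just as it characterizes stable recovery by exhaustive search. The complexity parameter changes, however. Exhaustive search pays for the number of subspaces, whereas an efficient decoder must in general pay for their height. Theorems 2 and 3 determine this cost to leading order over a wide range of parameters.

Three questions remain. First, the factor $K$ is $2^{n^{O(1)}}$ even for small $H$. Our optimality statements thus concern the growth in $H$, and our constants for ordinary sparsity are far above (2). Second, at $m=d+1$ with $n\ge2m$, the upper and lower exponents differ by a factor of order $m$. Third, both decoders rely on some rows having few digits. We do not know whether an efficient decoder reaches $m=d+1$ when every row is Gaussian to unlimited precision.
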